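\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Near-Optimal Hierarchical Approximation of Any Matrix from
$O(\log\log n)$ Matrix-by-Vector Products and Superfast Cross-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algebraic Fast Multipole Method ({\em FMM}) begins with low rank
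approximation ({\em LRA}) of a hierarchy of blocks of an $n\times n$ matrix.
Pan, Luan, Svadlenka, and Zhao proposed to compute these LRAs by
cross-approximation ({\em C-A}), which reads few entries. They analyzed random
inputs and observed that no algorithm reading few entries can succeed on all
inputs. Algorithms that rely on matrix-by-vector products alone can succeed on
all inputs, but for the hierarchical off-diagonal low rank ({\em HODLR}) format of rank
$\rho$ they need $\Omega(\rho\log(n/\rho))$ products.

We prove that $O(\log\log n)$ products, whatever the rank and the accuracy,
remove the obstacle to C-A. We multiply an arbitrary matrix and its transpose by
that many Gaussian vectors and then read
$O(n\rho\,\epsilon^{-3}\log^2 n\,(\log\log n)^2)$ entries. With probability at
least 0.9 we obtain a HODLR matrix of rank $\rho$ whose Frobenius error is
within a factor of $1+\epsilon$ of the optimum. Apart from the products, the
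expected arithmetic cost is nearly linear in $n$. The algorithm applies to any given block partition,
at a cost governed by the number of blocks that a row or a column meets.
If only $t\ge 6$ products are allowed, the entry bound grows by a factor of
$n^{\exp(-\Omega(t))}$.

If the input has the hierarchical structure exactly, a single product and
$n\rho\log^{O(1)}n$ entries in expectation recover it. For general inputs we
prove that, with a single product, any constant error factor requires
$\Omega(n^{3/2})$ entries already for $\rho=1$. All our results assume exact
arithmetic.
\end{abstract}

\section{Introduction}\label{sintro}

\subsection{Hierarchical LRA, hard inputs, and our goal}

Many large matrices have full rank but split into a hierarchy of blocks of low
numerical rank. Once LRAs of the blocks are known, one can multiply by such a
matrix in nearly linear time \cite{H99}. The expensive task is to find these LRAs.

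The paper \cite{PLSZ17} calls an algorithm {\em superfast} if its cost is far
below the number of input entries. Its principal application is a
``Superfast Multipole Method'', in which C-A algorithms \cite{B00,T00}
approximate every block from a few of its rows and columns. The support given
there covers random blocks. It cannot cover all inputs, because of the
{\em $\delta$-matrices} of \cite{PLSZ17}: such a matrix has a single nonzero entry,
and a sparse set of probes almost always misses it.

A product with one Gaussian vector exposes a $\delta$-matrix immediately. It is
far less clear what a few products can do for a hierarchical matrix. Every block may hide many
components, of widely different sizes, behind noise and behind one another.
Moreover, each coordinate of a product mixes the blocks of all levels. The
known methods with worst case guarantees spend at least as many products as the rank of a block.
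Our goal is to find out how few products make superfast C-A nearly optimal on
{\em every} input.

\subsection{Block formats and our first main result}

\begin{definition}\label{dformat}
A {\em format} $\F$ is a partition of $\{1,\dots,m\}\times\{1,\dots,n\}$ into
nonempty blocks $b=\I_b\times\J_b$, with integers
$1\le r_b\le\min\{|\I_b|,|\J_b|\}$. Write $W_b$ for the submatrix of $W$ on $b$,
and $X\in\F$ if $\rank(X_b)\le r_b$ for all $b$. The {\em depth} $L$ is the
largest number of blocks that meet one row or one column. The {\em load} $D$ is
the largest sum of the ranks $r_b$ of the blocks that meet one row or one column. Write
$$N:=\max\{m,n\},\qquad r:=\max_b r_b,\qquad \OPT:=\min_{X\in\F}\|W-X\|_F .$$
We assume that $N\ge4$ and that the format is given.
\end{definition}

The factors of the blocks of a matrix $X\in\F$ occupy at most $2ND$ memory cells.

\begin{example}\label{exhodlr}
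Let $n=2^{p+1}\rho$ for $p\ge1$, and bisect the index set $p$ times. In the {\em HODLR
format of rank $\rho$}, every block that couples two sibling sets has rank bound
$\rho$, and the $2\rho\times2\rho$ diagonal blocks are unrestricted. Here $L=p+1$
and $D=(p+2)\rho$. The standard FMM partitions of a uniform grid in a fixed
dimension also have depth $O(\log n)$.
\end{example}

Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers. Here is our
{\bf first main result}.

\begin{theorem}\label{thmain}
Fix a format $\F$, a tolerance $0<\epsilon\le1$, and an integer $s\ge1$. Write
$$K:=N^{1/(F_{s+3}-1)}.$$
There is a randomized algorithm that, for every real $m\times n$ matrix $W$,
\begin{enumerate}
\item computes, at the outset, $3s+3$ products of $W$ or $W^T$ with independent
Gaussian vectors,
\item then reads at most
\begin{equation}\label{eqq}
q=O\Big(ND\big(Ls^2(K+\epsilon^{-3})+s\log(2r)\big)\Big)
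\end{equation}
entries of $W$ and performs $O(qrLs/\epsilon)$ further flops in expectation, and
\item outputs the factors of a matrix $X\in\F$ such that
$\|W-X\|_F\le(1+\epsilon)\,\OPT$ with probability at least $0.9$.
\end{enumerate}
If products with $W^T$ are unavailable, the same holds for $K:=N^{1/(s+1)}$.
\end{theorem}

The hidden constants are absolute. In particular, nothing depends on the
coherence or the singular values of the blocks, or on the ratio $\|W\|_F/\OPT$.
For 15, 21, and 27 products the factor $K$ equals $N^{1/12}$, $N^{1/33}$, and
$N^{1/88}$, respectively. Since $F_{s+3}-1\ge((1+\sqrt5)/2)^s$, the choice
$s=\lceil1.45\log_2\log_2N\rceil$ gives $K\le2$.

\begin{corollary}\label{cohodlr}
For the HODLR format of rank $\rho$, the accuracy of Theorem \ref{thmain} is
attained with $O(\log\log n)$ products,
$O(n\rho\,\epsilon^{-3}\log^2n\,(\log\log n)^2)$ entries, and
$O(n\rho^2\epsilon^{-4}\log^3n\,(\log\log n)^3)$ further flops in expectation.
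\end{corollary}

\subsection{The power of a single product and our second main result}

Our {\bf second main result}, made up of the next two theorems, shows that one
product is enough for exactly structured inputs but not for general ones.

\begin{theorem}\label{thexact}
If $W\in\F$, then with probability 1 the factors of its blocks can be computed
exactly from a single product $Wg$ with a Gaussian vector $g$. In expectation
the computation reads $O(NDL\log^2N)$ entries and uses $O(rNDL\log^2N)$ flops.
\end{theorem}

\begin{theorem}\label{thlower}
Let $\alpha\ge1$. Suppose that a randomized algorithm uses at most $t$ products
with $W$ or $W^T$ and at most $q$ entries, all chosen adaptively, and that for every
$W$ its output satisfies $\|W-X\|_F\le\alpha\,\OPT$ with probability at least $0.9$.

(i) If $t=0$, then $q\ge0.9\,mn-1$.

(ii) For any $t$ it holds that $tN+q\ge\sum_b r_b|\J_b|$.

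(iii) For $t=1$ and the HODLR format of rank 1, it holds that $q\ge c\,n^{3/2}/\alpha$ for
all $n\ge n_0(\alpha)$, where $c>0$ is an absolute constant.
\end{theorem}

Claim (i) is the $\delta$-matrix argument of \cite{PLSZ17}, and claim (ii) is a
standard dimension count. In the HODLR case (ii) reads $tn+q\ge n\rho(p+2)$.
So for a fixed $\epsilon$ the total amount of data used in Corollary
\ref{cohodlr} is optimal up to a factor of $O(\log n\,(\log\log n)^2)$.

\subsection{A sieve of C-A loops}

Our algorithm uses the products only to choose indices. All values in the output come
from entries.

A single C-A loop started from $k$ uniformly random rows approximates a block well
except on an $O(\rho/k)$ fraction of its rows. We cannot tell from the entries
which rows these are, but three Gaussian vectors locate them, for all blocks at
once. We accept the approximation on the other rows and continue with the
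submatrix of suspect rows.

Repeating this step would take about $\log N$ stages. We alternate rows and
columns instead. When few rows remain, the columns are short, and the same
budget buys many more of them. This leaves very few suspect columns, which in turn
makes the rows cheap. The surviving fractions obey the recurrence
$\phi_j=\phi_{j-1}\phi_{j-2}/K$, and so they decay doubly exponentially. Three more
products refine the result to the prescribed ranks and accuracy.

\subsection{Related works}

{\em Products and entries.} The closest algorithm in our access model is that of Martinsson
\cite{M11}. It builds a hierarchically semiseparable ({\em HSS}) representation
of rank $\rho$ from $O(n\rho)$ entries and more than $\rho$ products, and it is meant
for inputs that have this structure to high accuracy. For a single low rank block,
Pritchard et al. \cite{PPNM25} select all pivots from one small recycled sketch, with
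good empirical results. Divan and Gilles \cite{DG26} analyze a variant that spends
at least three fresh Gaussian vectors per pivot. In exact computation, random
checksums go back to Freivalds \cite{F77} and guide pivoting in \cite{SY14}.

{\em Products only.} Hierarchical matrices are recovered from products in
\cite{LLY11,LM24}. For arbitrary inputs, Chen et al. \cite{CKH25} compute a
$(1+\epsilon)$-optimal HODLR approximation from $O(\rho\,\epsilon^{-3}\log^4n)$
products, and they prove that a number proportional to $\rho$ times the depth is necessary. Amsel et al.
\cite{ACK25} obtain quasi-optimal HSS approximation, and Yesypenko \cite{Y26} treats
$\mathcal H^2$-matrices. We know of no earlier worst case guarantee for a
hierarchical format that uses a subquadratic number of entries and a number of
products independent of the rank.

{\em Borrowed techniques.} Section \ref{sloop} adapts the leave-one-out analysis
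of uniform sampling in \cite{CLM15,CMM17}. It uses Frequent Directions
\cite{GLPW16} and leverage score sampling \cite{DMM08}. Section \ref{srefine}
builds on adaptive sampling \cite{DRVW06}. Doubly exponential shrinking of a set
of candidates, by a different mechanism, underlies the adaptive sparse recovery of
\cite{IPW11}.

\subsection{Organization of the paper}

PART I (Sections \ref{sdef} and \ref{sloop}) supplies the tools and analyzes one
C-A loop. PART II (Sections \ref{ssieve} and \ref{srefine}) proves Theorem
\ref{thmain}. In PART III, Section \ref{sext} proves Theorem \ref{thexact} and
covers HSS matrices, Section \ref{slower} proves Theorem \ref{thlower}, and
Section \ref{ssum} lists open problems. The Appendix contains the proofs of two
known lemmas.

\bigskip
\noindent{\bf\Large PART I. DEFINITIONS, AUXILIARY RESULTS, AND A SINGLE C-A LOOP}

\section{Basic Definitions and Properties}\label{sdef}

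\subsection{General matrix computations}

Hereafter $\|\cdot\|$ is the Euclidean or spectral norm, $M^+$ is the
Moore--Penrose pseudo inverse, and $[M]_\rho$ is a best approximation of $M$ of rank at most
$\rho$. A {\em Gaussian} matrix has independent standard normal entries. Write
$$\tau_\rho(M):=\|M-[M]_\rho\|_F^2,\qquad
\tau:=\OPT^2=\sum_b\tau_{r_b}(W_b).$$
The value $\tau_\rho$ cannot increase when we pass to a submatrix.

We charge $O(ac\min\{a,c\})$ flops for an SVD or a QR factorization of an
$a\times c$ matrix, computed by a fixed deterministic rule. We charge $O(1)$ for a Gaussian
variable and, after linear pre-processing, for a draw from a given finite distribution.
By Definition \ref{dformat}, every set $\I$ of rows satisfies
\begin{equation}\label{eqcount}
\sum_b|\I\cap\I_b|\le L|\I|,\qquad \sum_b r_b|\I\cap\I_b|\le D|\I|,
\end{equation}
and the same holds for sets of columns.

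\subsection{Two known tools}

\begin{lemma}\label{lefd} (Cf. \cite{GLPW16}.)
Given a $k\times c$ matrix $R$ and an integer $\rho\ge1$, one can compute
deterministically, in $O(kc\rho)$ flops, a matrix $V$ with at most $4\rho$
orthonormal columns such that
$$\|R(I-VV^T)\|^2\le\tau_\rho(R)/\rho,\qquad
\|R(I-VV^T)\|_F^2\le2\tau_\rho(R).$$
\end{lemma}

\begin{definition}\label{dsample}
Let $V$ be a $c\times d$ matrix with orthonormal columns, $d\ge1$, and write
$p_j:=\|V_{j,:}\|^2/d$. An {\em $l$-sample for $V$} is a $c\times l$ matrix $S$
with independent columns, each of which equals, with probability $p_j$, the $j$th
coordinate vector divided by $\sqrt{lp_j}$. The sample is {\em accepted} if
$V^TSS^TV\succeq\frac12I$.
\end{definition}

\begin{lemma}\label{lesample} (Cf. \cite{DMM08}.)
Let $S$ be an $l$-sample for $V$.

(i) Every fixed matrix $M$ with $c$ columns satisfies
$\E\|MSS^TV-MV\|_F^2\le\frac dl\|M\|_F^2$.

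(ii) For $l=\lceil8d\ln(3d)\rceil$, the sample is accepted with probability at
least $1/2$, and every fixed vector $w$ satisfies
$$\E\big(\|w^T-w^TS(V^TS)^+V^T\|^2\ \big|\ S\text{ is accepted}\big)
\le2\|(I-VV^T)w\|^2 .$$
\end{lemma}

\subsection{What three Gaussian vectors can detect}

Three vectors underestimate the norms of some rows of a large matrix by a wide margin. The next
lemma shows that the rows overlooked in this way have a small total weight, no
matter how large the exceptional rows are. A related inverse moment bound is used in \cite{DG26}.

\begin{lemma}\label{legauss}
Let $e_1,\dots,e_a\in\mathbb R^n$ be fixed vectors, let $G$ be an $n\times3$
Gaussian matrix, and write $y_i:=\|G^Te_i\|^2$.

(i) If $e_i\ne0$, then $\E(\|e_i\|^2y_j/y_i)\le3\|e_j\|^2$ for all $j$.

(ii) Let $\HH$ consist of the indices of the $\min\{h,a\}$ largest values $y_i$, with
ties broken arbitrarily. If a fixed set $\B$ satisfies $\beta:=|\B|/h\le1/4$, then
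$$\E\sum_{i\in\B\setminus\HH}\|e_i\|^2\le4\beta\sum_{j\notin\B}\|e_j\|^2 .$$
\end{lemma}

\begin{proof}
(i) Write $u:=e_i/\|e_i\|$ and $e_j=\xi u+v$ for $v\perp u$. The vectors $G^Tu$ and
$G^Tv$ are independent and centered. The variable $\chi:=\|G^Tu\|^2$ is
chi-square with three degrees of freedom, and so $\E(1/\chi)=1$. Therefore
$\E(y_j/\chi)=\xi^2+3\|v\|^2\le3\|e_j\|^2$.

(ii) If $i\notin\HH$, then $|\HH|=h$, and at least $h-|\B|$ indices $j\notin\B$
satisfy $y_j\ge y_i$. Hence, almost surely,
$$\sum_{i\in\B\setminus\HH}\|e_i\|^2\le
\frac1{h-|\B|}\sum_{i\in\B,\ e_i\neq0}\ \sum_{j\notin\B}\frac{\|e_i\|^2y_j}{y_i}.$$
Apply claim (i) and the bound $3\beta/(1-\beta)\le4\beta$.
\end{proof}

\section{A Uniform C-A Loop Is Accurate on Most Rows of Any Matrix}\label{sloop}

\begin{algorithm}\label{algloop} {\em A uniform C-A loop.}
\begin{description}
\item[{\sc Input:}] Access to the entries of an $a\times c$ matrix $M$, and integers
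$k\ge\rho\ge1$.
\item[{\sc Output:}] The factors of a matrix $\widehat M$ of rank at most $4\rho$.
\item[{\sc Computations:}]\
\begin{enumerate}
\item Draw $k$ row indices independently and uniformly. Read the $k\times c$
matrix $R$ of these rows.
\item Compute the $c\times d$ matrix $V$ of Lemma \ref{lefd}. If $d=0$, output
$\widehat M=0$ and stop.
\item Draw $l$-samples $S$ for $V$, with $l=\lceil8d\ln(3d)\rceil$, until one is accepted.
\item Read the columns forming $MS$ and output $\widehat M:=MS(V^TS)^+\cdot V^T$.
\end{enumerate}
\end{description}
\end{algorithm}

{\bf Complexity estimates:} The algorithm reads $kc+O(a\rho\log(2\rho))$ entries. In
expectation it uses $O(kc\rho+(a+c)\rho^2\log(2\rho))$ flops.

\begin{theorem}\label{thloop}
For every matrix $M$ there is a set $\B$ of rows, determined by $M$ and the indices
drawn at step 1, such that
$$\E|\B|\le\frac{4\rho a}{k},\qquad
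\E\sum_{i\notin\B}\|M_{i,:}-\widehat M_{i,:}\|^2\le16\,\tau_\rho(M).$$
\end{theorem}

\begin{proof}
Let $i_1,\dots,i_k$ be the sampled indices. For the analysis draw one more
independent uniform index $i_0$. Let $T$ be the matrix with the rows
$w_h^T:=M_{i_h,:}$ for $h=0,\dots,k$, and write
$$\lambda:=\tau_\rho(T)/\rho,\qquad H:=T^TT+\lambda I,\qquad
\ell_h:=w_h^TH^+w_h .$$
Summing over the nonzero singular values $\sigma_j$ of $T$, we obtain
\begin{equation}\label{eqsumlev}
\sum_{h=0}^k\ell_h=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}\le2\rho .
\end{equation}
Indeed, the first $\rho$ terms are at most 1 each. The others are absent if
$\lambda=0$, and otherwise they sum to at most $\tau_\rho(T)/\lambda=\rho$.

Given $i_1,\dots,i_k$, let $\B$ be the set of the values of $i_0$ for which
$\ell_0>1/2$. The indices $i_0,\dots,i_k$ are exchangeable, and $\lambda$ and $H$ are
symmetric functions of them. Hence (\ref{eqsumlev}) implies that
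\begin{equation}\label{eqexch}
\E\ell_0\le\frac{2\rho}{k+1},\qquad
\E(\lambda\ell_0)\le\frac{2\,\E\tau_\rho(T)}{k+1}\le\frac{2\tau_\rho(M)}a .
\end{equation}
For the last inequality, approximate the rows of $T$ by the corresponding rows of
$[M]_\rho$. Now Markov's inequality gives
$\E|\B|=a\Pr\{\ell_0>1/2\}\le4\rho a/k$.

Next let $e:=(I-VV^T)w_0$, so that $e^Tw_0=\|e\|^2$. Lemma \ref{lefd} and the bound
$\tau_\rho(R)\le\tau_\rho(T)$ give $\|Re\|^2\le\lambda\|e\|^2$. Since $w_0$ lies in
the range of $H$, the Cauchy--Schwarz inequality yields
$$\|e\|^4=(e^Tw_0)^2\le\ell_0\,e^THe
=\ell_0\big(\|Re\|^2+\|e\|^4+\lambda\|e\|^2\big)
\le\ell_0\big(2\lambda\|e\|^2+\|e\|^4\big).$$
Thus $\|e\|^2\le4\lambda\ell_0$ whenever $\ell_0\le1/2$. By (\ref{eqexch}),
$$\E\sum_{i\notin\B}\|M_{i,:}(I-VV^T)\|^2\le4a\,\E(\lambda\ell_0)\le8\tau_\rho(M).$$
Finally, condition on $i_1,\dots,i_k$ and apply Lemma \ref{lesample}(ii) to each row outside $\B$.
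\end{proof}

\bigskip
\noindent{\bf\Large PART II. NEAR-OPTIMAL APPROXIMATION IN A BLOCK FORMAT}

\section{A Crude Approximation by Means of a Sieve}\label{ssieve}

\subsection{Schedules}

We keep a set $\I$ of active rows and a set $\J$ of active columns. Each set has a
{\em cap} on its size, initially $N$. A {\em schedule} consists of $s$ stages, each
declared to be a row stage or a column stage. Stage $j$ lowers the corresponding cap
from its current value $u_j$ to a prescribed integer $h_j$, $1\le h_j\le u_j$. Let
$v_j$ denote the other cap at that stage. Call the schedule {\em $K$-admissible} if
\begin{equation}\label{eqadm}
u_jv_j/h_j\le4NK\quad\text{for }j=1,\dots,s
\end{equation}
and if the product of the two final caps is at most $4NK$.

\begin{lemma}\label{lesched}
There is a $K$-admissible schedule of $s$ stages (i) for $K=N^{1/(F_{s+3}-1)}$, and
(ii) for $K=N^{1/(s+1)}$ with row stages only.
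\end{lemma}

\begin{proof}
(i) Write $f_j:=F_{j+2}-1$, so that $f_{-1}=f_0=0$, $f_j=f_{j-1}+f_{j-2}+1$, and
$K^{f_{s+1}}=N$. Alternate row and column stages, and let
$h_j:=\lceil NK^{-f_j}\rceil$ for $-1\le j\le s$. Then $u_j=h_{j-2}$ and $v_j=h_{j-1}$.
Rounding costs at most a factor of 2 because $NK^{-f_j}\ge1$. Hence
$$\frac{u_jv_j}{h_j}\le4NK^{f_j-f_{j-1}-f_{j-2}}=4NK,\qquad
h_{s-1}h_s\le4N^2K^{1-f_{s+1}}=4NK.$$

(ii) Let $h_j:=\lceil NK^{-j}\rceil$. Then $v_j=N$, $u_j/h_j\le2K$, and $h_s\le2K$.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}\label{algsieve} {\em The sieve.}
\begin{description}
\item[{\sc Input:}] Access to $W$, a format $\F$, and a $K$-admissible schedule of $s$ stages.
\item[{\sc Output:}] A matrix $A$, with its blocks in factored form.
\item[{\sc Initialization:}] Generate independent Gaussian matrices
$G_1,\dots,G_s$ with three columns each. Compute $WG_j$ for the row stages and
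$W^TG_j$ for the column stages. Make all rows and columns active.
\item[{\sc Computations:}] For $j=1,\dots,s$ perform steps 1--3, and then perform step 4 once. We describe a row
stage. A column stage is the same computation for the transposed matrices.
\begin{enumerate}
\item Let $x_j:=\lceil640\,Ls\,u_j/h_j\rceil$. For every block $b$ that meets
$\I\times\J$, apply Algorithm \ref{algloop} to the submatrix of $W$ on
$b\cap(\I\times\J)$, with $\rho=r_b$ and $k=x_jr_b$. Overwrite $A$ on that
submatrix with the output.
\item For $i\in\I$, compute the squared norm $y_i$ of the $i$th row of $WG_j-AG_j$.
\item Replace $\I$ by the set $\HH$ of its $\min\{h_j,|\I|\}$ indices with the largest
values $y_i$.
\item Read the remaining submatrix $W_{\I,\J}$. For each nonempty intersection $M$
of it with a block $b$, overwrite $A$ there with $MVV^T$, where $V$ is given by Lemma
\ref{lefd} for $R=M$ and $\rho=r_b$.
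\end{enumerate}
\end{description}
\end{algorithm}

Call an entry {\em frozen} once it leaves $\I\times\J$. The matrix $A$ never changes
at a frozen entry. Each stage freezes a rectangle of the block $b$, on which $A$ has rank at
most $4r_b$. So $A_b$ is always stored as a product of two factors with inner
dimension at most $4(s+1)r_b$.

{\bf Complexity estimates:} By (\ref{eqcount}) and (\ref{eqadm}), the rows drawn at
a row stage contain at most $x_jDv_j=O(NDLsK)$ entries. The columns drawn there contain
$O(ND\log(2r))$ entries. Column stages are symmetric, and step 4 reads at most $4NK$
entries. The total is
\begin{equation}\label{eqsievecost}
O\big(ND(Ls^2K+s\log(2r))\big).
\end{equation}
Steps 2 and 3 and the updating of the index sets take $O(NDs)$ operations per stage.
Hence the expected number of flops is $O(r)$ times the bound (\ref{eqsievecost}).

\subsection{Errors of the sieve}

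\begin{theorem}\label{thsieve}
For every $W$ there is an event $\Omega$, determined by the run of Algorithm
\ref{algsieve}, such that
$$\Pr(\Omega)\ge39/40\qquad\text{and}\qquad
\E\big({\bf 1}_\Omega\|W-A\|_F^2\big)\le46\,s\,\tau .$$
\end{theorem}

\begin{proof}
Let $\Phi_j$ be the sum of the squared entries of $W-A$ that are frozen after stage
$j$, so that $\Phi_0=0$. Consider stage $j$, say a row stage. Let $\I$ and $\J$ be
the active sets at its start, and condition on all earlier stages.

Theorem \ref{thloop} defines an exceptional set for each block treated at step 1.
Let $\B_j\subseteq\I$ be the union of these sets, and let $\beta_j:=|\B_j|/h_j$. Let $\Psi_j$
be the sum of the squared entries of $W-A$ over $(\I\setminus\B_j)\times\J$ after
step 1. Theorem \ref{thloop} and (\ref{eqcount}) bound the conditional expectations:
\begin{equation}\label{eqstage}
\E\beta_j\le\frac1{h_j}\sum_b\frac{4|\I\cap\I_b|}{x_j}
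\le\frac{4Lu_j}{x_jh_j}\le\frac1{160s},\qquad \E\Psi_j\le16\tau .
\end{equation}

Now condition on step 1 as well. For $i\in\I$, let $e_i^T$ be the whole $i$th row of
$W-A$. These vectors and the set $\B_j$ are now fixed. The matrix $G_j$ has not been used so far,
and so it is still Gaussian. Each entry of $e_i$ is either active or already frozen, whence
$$\sum_{i\in\I\setminus\B_j}\|e_i\|^2\le\Phi_{j-1}+\Psi_j .$$
Step 3 freezes the rectangle $(\I\setminus\HH)\times\J$, whence
$$\Phi_j\le\Phi_{j-1}+\Psi_j+\sum_{i\in\B_j\setminus\HH}\|e_i\|^2 .$$
If $\beta_j\le1/4$, then Lemma \ref{legauss}(ii) implies that
\begin{equation}\label{eqrec}
\E_{G_j}\Phi_j\le(1+4\beta_j)(\Phi_{j-1}+\Psi_j).
\end{equation}

Define the weights $\omega_0:=1$ and
$\omega_j:=\omega_{j-1}{\bf 1}_{\{\beta_j\le1/4\}}/(1+4\beta_j)$. They are at most
1, and $\omega_j$ does not depend on $G_j$. By (\ref{eqrec}) and (\ref{eqstage}),
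$$\E(\omega_j\Phi_j)\le\E\big(\omega_{j-1}(\Phi_{j-1}+\Psi_j)\big)
\le\E(\omega_{j-1}\Phi_{j-1})+16\tau .$$
Consequently $\E(\omega_s\Phi_s)\le16s\tau$.

Let $\Omega$ be the event that $\sum_j\beta_j\le1/4$. By (\ref{eqstage}) and Markov's
inequality, it fails with probability at most $1/40$. On $\Omega$ we have
$\omega_s\ge\exp(-1)$, and so $\E({\bf 1}_\Omega\Phi_s)\le44s\tau$. By Lemma \ref{lefd},
step 4 adds at most $2\tau$ to the squared error.
\end{proof}

\section{Refinement to Prescribed Ranks and Nearly Optimal Error}\label{srefine}

\begin{algorithm}\label{algrefine} {\em Refinement with three products.}
\begin{description}
\item[{\sc Input:}] Access to $W$, the output $A$ of Algorithm \ref{algsieve}, and $\epsilon$.
\item[{\sc Output:}] A matrix $X\in\F$.
\item[{\sc Initialization:}] Let $G$ be a new $n\times3$ Gaussian matrix. (The product
$WG$ is computed together with those of Algorithm \ref{algsieve}.) Write
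$E:=W-A$, $x:=\lceil6000\,Ls/\epsilon\rceil$, and $x':=\lceil30000\,s/\epsilon^2\rceil$.
Compute the squared norms $y_i$ of the rows of $EG=WG-AG$.
\item[{\sc Computations:}] Proceed as follows for every block $b$.
\begin{enumerate}
\item Let $Y_b:=\sum_{i\in\I_b}y_i$. If $Y_b>0$, draw $xr_b$ indices from $\I_b$
independently, with the probabilities $y_i/Y_b$, and read these rows of $W_b$.
\item Compute a matrix $Z_b$ whose $z_b$ columns form an orthonormal basis for the
span of these rows and of the rows of the right factor of $A_b$. If $z_b=0$,
output $X_b=0$ and skip steps 3 and 4.
\item Draw an $(x'z_b)$-sample $S$ for $Z_b$, read the corresponding columns of $W_b$,
and compute $\widehat C_b:=A_bZ_b+E_bSS^TZ_b$.
\item Output $X_b:=[\widehat C_b]_{r_b}Z_b^T$ in factored form.
\end{enumerate}
\end{description}
\end{algorithm}

{\bf Complexity estimates:} We have $z_b\le(4(s+1)+x)r_b=O(r_bLs/\epsilon)$. By
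(\ref{eqcount}), the algorithm reads $O(NDLs^2\epsilon^{-3})$ entries. A block costs
$O((|\I_b|+|\J_b|)\,x'(xr_b)^2)$ flops. In total this is $O(rLs/\epsilon)$ times
the entry bound.

\begin{theorem}\label{threfine}
For a fixed matrix $A$, there are nonnegative random variables $\zeta$ and $\eta$ such that
$$\|W-X\|_F\le\sqrt{\tau+\zeta}+2\sqrt\eta,\qquad
\E\zeta\le\frac{3L}{x}\|E\|_F^2,\qquad \E\eta\le\frac1{x'}\|E\|_F^2 .$$
\end{theorem}

\begin{proof}
Fix a block $b$. Let $U$ have $r_b$ orthonormal columns that are top left singular
vectors of $W_b$, and let $u_i^T$ for $i\in\I_b$ be its rows. Let $e_i^T$ and
$e_{b,i}^T$ be the $i$th rows of $E$ and $E_b$, respectively. Almost surely $y_i>0$
whenever $e_i\neq0$. For the indices $i_1,\dots,i_k$ drawn at step 1, where $k=xr_b$, define
$$T:=U^TA_b+\frac1k\sum_{h=1}^k\frac{Y_b}{y_{i_h}}\,u_{i_h}e_{b,i_h}^T .$$
If $Y_b=0$, omit the sum; in this case $E_b=0$ almost surely. The rows of $T$ lie in
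the span of $Z_b$. By orthogonality,
\begin{equation}\label{eqUT}
\|W_b-UT\|_F^2=\tau_{r_b}(W_b)+\zeta_b\quad\text{for}\quad
\zeta_b:=\|U^TW_b-T\|_F^2 .
\end{equation}
Given $G$, the matrix $T$ has the mean $U^TW_b$. Bound the variance of each summand by its second moment, use
$\|e_{b,i}\|\le\|e_i\|$, and apply Lemma \ref{legauss}(i):
$$\E\zeta_b\le\frac1k\sum_{i\in\I_b,\ e_i\ne0}\|u_i\|^2\,
\E\frac{\|e_i\|^2Y_b}{y_i}\le\frac{3r_b}k\sum_{j\in\I_b}\|e_j\|^2 .$$
Every row meets at most $L$ blocks, and so $\zeta:=\sum_b\zeta_b$ satisfies the claimed bound.

Next write $C_b:=W_bZ_b$, $\eta_b:=\|C_b-\widehat C_b\|_F^2$, and $\eta:=\sum_b\eta_b$.
(These matrices are empty if $z_b=0$.)
Lemma \ref{lesample}(i) gives $\E\eta_b\le\|E_b\|_F^2/x'$, which proves the bound on $\E\eta$.

By the optimality of $[\widehat C_b]_{r_b}$ and the triangle inequality,
$$\|C_b-[\widehat C_b]_{r_b}\|_F\le\sqrt{\tau_{r_b}(C_b)}+2\sqrt{\eta_b}.$$
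Writing $P_b:=\|W_b(I-Z_bZ_b^T)\|_F^2$, we also have
$$\|W_b-X_b\|_F^2=P_b+\|C_b-[\widehat C_b]_{r_b}\|_F^2,\qquad
P_b+\tau_{r_b}(C_b)\le\|W_b-UT\|_F^2 .$$
The last inequality holds because $UT=UTZ_bZ_b^T$ has rank at most $r_b$.
Sum over the blocks, and apply Minkowski's inequality and (\ref{eqUT}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Apply Algorithm \ref{algsieve} with a schedule of Lemma \ref{lesched}, and then apply
Algorithm \ref{algrefine}. Together they use $3s+3$ products, none of them with $W^T$ under schedule
(ii). Their complexity estimates add up to the claimed bounds.

Theorems \ref{thsieve} and \ref{threfine} imply that
$$\E({\bf 1}_\Omega\zeta)\le\frac{138Ls\tau}{x}\le\frac{\epsilon\tau}{40},\qquad
\E({\bf 1}_\Omega\eta)\le\frac{46s\tau}{x'}\le\frac1{40}\cdot\frac{\epsilon^2\tau}{16}.$$
Hence with probability at least $1-3/40$ we have both $\zeta\le\epsilon\tau$ and
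$\eta\le\epsilon^2\tau/16$. (If $\tau=0$, both variables vanish almost surely on
$\Omega$.) In that case
$\|W-X\|_F\le(\sqrt{1+\epsilon}+\epsilon/2)\sqrt\tau\le(1+\epsilon)\OPT$.
\end{proof}

\bigskip
\noindent{\bf\Large PART III. EXTENSIONS, LOWER BOUNDS, AND SUMMARY}

\section{Some Implications and Extensions}\label{sext}

\subsection{Exactly structured inputs: one product suffices}

\begin{proof}[Proof of Theorem \ref{thexact}]
Use schedule (ii) of Lemma \ref{lesched} with $s=\lceil\log_2N\rceil$, so that $K\le2$.
Run Algorithm \ref{algsieve} with the same vector $g$ in place of every $G_j$.

At any moment the matrix $A$ is determined by $W$ and a list of indices of bounded length. So
it belongs to a finite set that does not depend on $g$. Almost surely, no nonzero row
of any of the finitely many matrices $W-A$ is orthogonal to $g$. Fix such a vector $g$.

The bounds (\ref{eqstage}) use only the randomness of step 1, and so they remain valid. Hence
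$\Pr(\Omega)\ge39/40$, and $\Psi_j=0$ almost surely because $\tau=0$. Suppose that
$\Omega$ holds and $\Phi_{j-1}=0$. Then all nonzero rows of $W-A$ at stage $j$ lie in
$\B_j$, so there are at most $h_j$ of them. They are exactly the rows with $y_i>0$.
Step 3 keeps them all, and so $\Phi_j=0$. Step 4 is exact by Lemma \ref{lefd}.
Thus $A=W$ on $\Omega$.

By the choice of $g$, we have $A=W$ if and only if $Ag=Wg$. Repeat the run, with the
same $g$, until this test succeeds. The expected number of runs is at most $40/39$, and
by (\ref{eqsievecost}) each of them reads $O(NDL\log^2N)$ entries. Finally, compress the
factors of the blocks to the ranks $r_b$, in $O(NDrs^2)$ flops.
\end{proof}

\subsection{HSS generators for the Superfast Multipole Method}

The application in \cite{PLSZ17} concerns HSS matrices. On the tree of Example
\ref{exhodlr}, a matrix is {\em HSS of rank $\rho$} if, for every set of the tree, its block row and its block
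column have rank at most $\rho$ after the removal of the diagonal block.
Such a matrix is HODLR of rank $\rho$. Let $\OPT_{\rm HSS}(W)$ be the Frobenius
distance from $W$ to the HSS matrices of rank $\rho$.

\begin{corollary}\label{cohss}
For every $W$, one can compute an HSS matrix $H$ of rank $\rho$ such that
$$\|W-H\|_F=O\big(\sqrt{\log(n/\rho)}\big)\,\OPT_{\rm HSS}(W)$$
with probability at least $0.8$. The cost is that of Corollary \ref{cohodlr} for $\epsilon=1$.
\end{corollary}

\begin{proof}
We use the following result of \cite{ACK25}. For any $n\times n$ matrix $X$, with
$O(\rho\log(n/\rho))$ products with $X$ and $X^T$ and $O(n\rho^2\log(n/\rho))$ further
flops, one can compute an HSS matrix $H$ of rank $\rho$ such that
$\E\|X-H\|_F^2=O(\log(n/\rho))\,\OPT_{\rm HSS}(X)^2$.

Apply it to the output $X$ of Corollary \ref{cohodlr}. A product with $X$ or $X^T$ takes
$O(n\rho\log n)$ flops and no access to $W$. With probability at least 0.9 we have
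$\|W-X\|_F\le2\OPT_{\rm HSS}(W)$, and then $\OPT_{\rm HSS}(X)\le3\OPT_{\rm HSS}(W)$.
Markov's inequality and the triangle inequality complete the proof.
\end{proof}

\section{Hard Inputs: The Proof of the Lower Bounds}\label{slower}

For each claim of Theorem \ref{thlower} we choose a random input. By averaging, we may
then assume that the algorithm is deterministic. Its {\em transcript} is the list of its
queries and their answers. Each query is a function of the earlier answers. Hence
conditioning on a transcript amounts to conditioning on the values of the
linear functionals listed in it, treated as fixed.

\subsection{Claims (i) and (ii)}

(i) Let $W$ have a single entry 1, at a uniformly random position. Then $\OPT=0$, and
so the output must be exact. The algorithm can succeed only if that position is among the
$q$ positions it reads on the zero matrix, or if $W$ equals its output on the zero matrix.
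Hence $(q+1)/(mn)\ge0.9$.

(ii) Fill the first $r_b$ rows of every block $b$ with independent Gaussian variables, and fill
the rest of $W$ with zeros. Again $\OPT=0$. The algorithm learns at most $tN+q$ linear
functionals of these $\sum_br_b|\J_b|$ variables. If there are fewer functionals than variables, then the
conditional distribution of $W$ has no atoms, and the output is exact with probability 0.

\subsection{Claim (iii): one product does not suffice}

We hide a pair of large entries in most blocks of one level. A single product is likely
to be nearly blind to one of these pairs, and weak noise then makes its block look empty.

{\em The input.} Write $\gamma:=1/(100\alpha)$. Let $u$ be the largest power of 2 not
exceeding $\gamma\sqrt n/2000$, and let $n$ be so large that $u\ge4$. The format has
$\nu:=n/(2u)$ blocks of size $u\times u$ above the diagonal. No two of them share a
row or a column. Let $W$ vanish outside these blocks. Fill them with independent
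centered normal {\em noise} of variance $\sigma^2:=\gamma^2/(nu)$.

Independently give each of these blocks one of three equally likely types. An {\em empty}
block contains only noise. In a {\em horizontal} block, choose uniformly a row and two
distinct positions in it, and add independent standard normal variables at these
positions. A {\em vertical} block is defined likewise, with a column. The {\em state}
of a block consists of its type and the chosen positions.

Without the noise all blocks have rank at most 1. The expected squared Frobenius norm of the noise
is $\gamma^2/2$. Therefore
\begin{equation}\label{eqoptsmall}
\Pr\{\alpha\,\OPT>0.1\}\le0.005 .
\end{equation}
Suppose that $q\le\nu u^2/64=nu/128$. We show that the algorithm then succeeds with
probability less than 0.2. This proves claim (iii), because $u>\gamma\sqrt n/4000$.

{\em The posterior distribution.} Fix a transcript. Assume that its product is $Wv$;
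for a product with $W^T$, interchange rows and columns below. The likelihood of the transcript is a product over
the blocks, and so the states of the blocks remain independent given the transcript.

Call a row of a block {\em light} if at most $u/4$ of its entries were read. Call a block
light if at least half of its rows are light. Any other block has more than $u^2/8$
read entries, and so there are at most $\nu/8$ such blocks.

Take a light row $w^T$ of a light block $b$. Let $\mathcal U$ be the set of its unread positions.
Besides the read entries, the transcript reveals about this row only the sum
$\sum_{j\in\mathcal U}w_jv_j$. Call $j\in\mathcal U$ {\em weak} if
$v_j^2\le4\|v_{\mathcal U}\|^2/u$. There are at least $3u/4-u/4=u/2$ weak positions.

Compare the empty state with a horizontal state whose two positions are weak positions of
this row. The read entries and the other rows have the same distribution in both states.
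The variance of the above sum is $V_0=\sigma^2\|v_{\mathcal U}\|^2$ in the former state.
In the latter it is some $V_1$ with $V_0\le V_1\le(1+8n/\gamma^2)V_0$. The ratio of the centered
normal density of variance $V_1$ to that of variance $V_0$ is everywhere at least $\sqrt{V_0/V_1}$.
Hence the likelihood ratio of the two states is at least $\gamma/(3\sqrt n)$.
(It equals 1 if $v_{\mathcal U}=0$.)

The total prior probability of such horizontal states, divided by that of the empty state, is at
least $\frac12\binom{u/2}2/\binom u2\ge\frac1{12}$. Let $\kappa_b$ be the posterior
probability that $b$ is empty. Let $\pi_b$ be the posterior probability that $b$ is
horizontal with both positions unread. We have proved that
\begin{equation}\label{eqodds}
\pi_b\ge\frac{\gamma}{36\sqrt n}\,\kappa_b\quad\text{for every light block }b.
\end{equation}

{\em A missed pair.} The sum $\sum_b\kappa_b$ is the conditional expectation of the number of empty
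blocks. So it has mean $\nu/3$ and variance at most $2\nu/9$. By Chebyshev's
inequality it is at least $\nu/4$, except with probability at most $32/\nu\le0.01$. For such
transcripts (\ref{eqodds}) gives
$$\sum_b\pi_b\ge\frac{\gamma}{36\sqrt n}\Big(\frac\nu4-\frac\nu8\Big)
\ge\frac{1000}{288}>3 .$$
By independence, some horizontal pair is unread with posterior probability at least
$1-\exp(-3)>0.95$.

Condition also on all the states, and let $j,j'$ be the positions of such a pair in a
row $w^T$. The vector $(w_j,w_{j'})$ is a priori normal with the covariance matrix $(1+\sigma^2)I$.
It enters the transcript only through $w_jv_j+w_{j'}v_{j'}$. Its component along a unit
vector orthogonal to $(v_j,v_{j'})$ therefore remains normal with variance $1+\sigma^2$.
The output $X$ is now fixed, and so $\|W-X\|_F\le0.1$ with conditional probability at most
$0.2/\sqrt{2\pi}<0.08$.

Together with (\ref{eqoptsmall}), this bounds the probability of success by
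$0.005+0.01+0.05+0.08<0.2$. \qed

\section{Summary and Research Directions}\label{ssum}

\subsection{What a few products achieve}

The hard inputs of \cite{PLSZ17} rule out accurate hierarchical approximation
from few entries alone. We proved that $O(\log\log n)$ nonadaptive products suffice
to overcome all hard inputs, for every rank and accuracy. For HODLR matrices and
fixed $\rho$ and $\epsilon$, the number of entries needed for the error bound
$(1+\epsilon)\OPT$ is as follows.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
{\bf Products}&{\bf Inputs}&{\bf Entries}&{\bf Source}\\\hline
0&exact or general&$\Theta(n^2)$&\cite{PLSZ17}\\\hline
1&exact&$n\log^{O(1)}n$&Theorem \ref{thexact}\\\hline
1&general&$\Omega(n^{3/2})$&Theorem \ref{thlower}\\\hline
$3s+3$, $s$ fixed&general&$O(n^{1+1/(F_{s+3}-1)}\log^2n)$&Theorem \ref{thmain}\\\hline
$O(\log\log n)$&general&$n\log^{O(1)}n$&Corollary \ref{cohodlr}\\\hline
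\end{tabular}
\end{center}

The products themselves are superfast only if the input comes with a fast
multiplication routine. Otherwise they take one pass over the matrix, with $O(\log\log n)$ flops per entry.

\subsection{Further research directions}

(i) For general inputs and $n\log^{O(1)}n$ entries, the least number of products lies
between 2 and $O(\log\log n)$. We do not know whether it is bounded.

(ii) Our entry bound exceeds the storage bound $2ND$ by a factor that includes the
depth $L$. Is this factor necessary when the products are few?

(iii) We made no attempt to optimize the constants and ran no numerical tests. Practical
sample sizes and the effect of rounding errors remain to be studied.

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Proofs of Two Known Lemmas}

\begin{proof}[Proof of Lemma \ref{lefd}]
Insert the rows of $R$ one at a time into a buffer $B$ with room for $4\rho$ rows.
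Whenever it is full, compute its SVD $B=U\Sigma T^T$ and let $\delta:=\sigma_{2\rho}(B)^2$,
where missing singular values count as 0. Replace $B$ by the nonzero rows of
$\max\{\Sigma^2-\delta I,0\}^{1/2}T^T$. This takes $O(c\rho^2)$ flops and frees at
least $2\rho$ rows. At the end, let $V$ be an orthonormal basis for the row space of $B$.

Let $\Delta$ be the sum of the values $\delta$, and write $M:=R^TR-B^TB$. Then
$0\preceq M\preceq\Delta I$, $M\preceq R^TR$, and $\tr(M)\ge2\rho\Delta$. Splitting
the trace between the span of the top $\rho$ right singular vectors of $R$ and its orthogonal complement gives
$\tr(M)\le\rho\Delta+\tau_\rho(R)$. Hence $\Delta\le\tau_\rho(R)/\rho$ and
$\tr(M)\le2\tau_\rho(R)$. For $Q:=I-VV^T$ we have $QR^TRQ=QMQ$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lesample}]
(i) The matrix $MSS^TV$ is the average of $l$ independent copies of
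$M_{:,j}V_{j,:}/p_j$. Each copy has the mean $MV$ and the expected squared Frobenius norm
at most $d\|M\|_F^2$.

(ii) The matrix $V^TSS^TV$ has the mean $I$. It is a sum of independent positive
semidefinite matrices of norm $d/l$. By the matrix Chernoff bound \cite{T12}, its
smallest eigenvalue is below $1/2$ with probability at most $d\exp(-l/(8d))\le1/3$.

Write $e:=(I-VV^T)w$. For an accepted sample, the squared error equals
$$\|e\|^2+\|e^TSS^TV(V^TSS^TV)^{-1}\|^2\le\|e\|^2+4\|e^TSS^TV\|^2 .$$
Since $e^TV=0$, claim (i) bounds the conditional expectation of the last term by
$8(d/l)\|e\|^2\le\|e\|^2$.
\end{proof}

\end{document}
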